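# Perpetual collisions in channel assignment by multi-reinforcement cellular learning automata with small idle rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-reinforcement cellular learning automaton (MCLA) of Vafashoar and Meybodi has a convergence theorem for potential local rules. Its application, multi-radio channel assignment on a conflict graph, uses a collision rule that in general has no potential. This work determines for which numbers of channels and radios the theorem extends to that application. Suppose that every node has C channels and K ≤ C radios, and that an idle radio earns ε. If K = C and the reward tables are learned correctly, the beliefs converge almost surely to the set of Nash equilibria, on every graph and for every ε in (0,1). For every K < C, there is a graph on which, for all sufficiently small ε > 0, the beliefs stay away from equilibrium with positive probability, even with exact tables. The failure can be total. With three channels, one radio and 0 ≤ ε ≤ 10⁻⁵, we give a bipartite graph with 32 nodes on which, with positive probability, all nodes eventually collide in every step without exploration. The average throughput then tends to zero, although two channels would serve every node.

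**Keywords:** Cellular learning automata, Fictitious play, Multi-radio channel assignment, Network colouring game

## 1. Introduction

A cellular learning automaton places a learning agent at each node of a graph and rewards it through a local rule [2]. Building on [3], Vafashoar and Meybodi introduced MCLA, in which an agent chooses several actions at once and receives a signal for each [1]. The agent records how often its neighbours choose their actions, and it usually plays a best response to those frequencies. MCLA is thus a form of fictitious play.

Fictitious play approaches equilibrium in potential games [4], also under vanishing errors [5], and Theorem 2 of [1] rests on this fact. The approach can be extremely slow [6]. Berger proved convergence in continuous time for nondegenerate two-player ordinal potential games [7]. In the other direction, Shapley [8] and Foster and Young [9] designed payoff matrices for which play cycles.

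Closer to wireless networks, Perlaza et al. observed that fictitious play can miscoordinate in a channel selection game [10]. That game has a potential, and the beliefs still converge. The collision game with one radio and no idle option is the network colouring game [11]. Other decentralized rules are known to find a collision-free assignment whenever one exists [12].

None of these results covers the case study of [1]. There, a radio earns 1 if no neighbour uses its channel, 0 if some neighbour does, and ε if it is idle. MCLA gave the best results of the four models tested, and convergence looks plausible. With one radio, for example, a profitable deviation moves to a free channel or to the idle state, so it harms nobody. Every sequence of profitable deviations among n nodes therefore ends within 2n moves.

We prove three results about this game.

- If K = C and the reward tables become accurate, MCLA approaches equilibrium on every graph, for every ε in (0,1) (Theorem 1).
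- If C = 3, K = 1 and ε ≤ 10⁻⁵, its throughput on an explicit bipartite graph with 32 nodes tends to zero with positive probability (Theorem 2).
- For every K < C there is a graph on which, for all sufficiently small ε > 0, it fails to approach equilibrium with positive probability (Theorem 3). This includes all five pairs (C,K) tested in [1].

In the examples, all nodes have the same channels, the same number of radios and the same rewards. Only the graph is designed. We know of no earlier non-convergence example for the beliefs in this game.

Two tools are borrowed. Logarithms of non-transmission probabilities were used by Chen and Huang to obtain a potential when access probabilities are fixed [13]. The passage to continuous time, the Lyapunov argument and the positive-probability argument follow standard ideas of stochastic approximation [14,15].

## 2. Preliminaries

### 2.1. System model

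Consider a finite conflict graph with n nodes. Each node has C + K *simple-actions*: C channels and K idle actions. In each step it chooses K of them, which form a *super-action*. A chosen channel earns 1 if no neighbour chooses it, and 0 otherwise. An idle action earns the fixed amount ε.

Suppose that the nodes randomize independently, and that node i uses channel c with probability $x_{ic}$. The feasible states are the vectors with $0\le x_{ic}\le1$ and $\sum_c x_{ic}\le K$. The expected reward of a channel is

$$u_{ic}(x)=\prod_{j\sim i}(1-x_{jc})=e^{-\ell_{ic}},\qquad \ell_{ic}=\sum_{j\sim i}Y_{jc},\qquad Y_{jc}=g(x_{jc}), \tag{1}$$

where $g(z)=-\ln(1-z)$. We call $\ell_{ic}$ the *load*. An idle action behaves like a channel of load $L=\ln(1/\varepsilon)$.

The *Nash gap* N(x) is the largest gain that a node can obtain by deviating. It is continuous and vanishes exactly at Nash equilibria.

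This rule has no exact potential if the graph contains an induced path i–j–l. Indeed, let l use channel c and let all nodes outside the path be idle. The gain of i from using c depends on j, while the gain of j does not depend on i.

### 2.2. The MCLA model

Each node keeps a belief about the super-action of every neighbour. At step k this belief moves towards the observed super-action with weight $\gamma_k$. Its channel marginals therefore satisfy

$$\hat x_{ic}(k+1)=(1-\gamma_k)\hat x_{ic}(k)+\gamma_k\mathbf 1\{i\text{ uses }c\text{ at step }k\}. \tag{2}$$

A node also keeps a table of rewards, indexed by its own simple-action and the super-actions of its neighbours. Each visited entry moves towards the received reward with weight $\eta_k$. We write $q_k$ for the largest error in any table. Rewards are deterministic, so $q_k$ never increases.

The *greedy* super-action consists of the K simple-actions with the highest expected table values under the product of the beliefs. Ties may be broken in any way. Independently across nodes and steps, a node plays greedily with probability $1-\lambda_k$ and otherwise *explores*. Half of the exploratory choices are uniform. The others modify the greedy choice, in a way that will not matter.

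Throughout, $\gamma_k\in(0,1)$, $\eta_k,\lambda_k\in(0,1]$, and

$$\sum_k\gamma_k=\infty,\qquad \sum_k\gamma_k^2<\infty,\qquad \sum_k\eta_k=\infty,\qquad \lambda_k\to0. \tag{3}$$

These conditions include the schedules of [1], where the square on $\gamma_k$ is omitted in print. Initial beliefs and tables are arbitrary.

### 2.3. Approximate best-response paths

Let b(t) be a right-continuous profile of super-actions, with finitely many changes in bounded time. Let $b_{ic}(t)$ indicate whether i uses c, and let $\dot x=b-x$. We call this a *δ-path* if, at all times and for all nodes, no unused simple-action has an expected reward more than δ above that of a used one. The time interval may be finite or infinite.

With $\varphi(z)=z/(1-z)$, every such path satisfies

$$\dot Y_{ic}=\begin{cases}1&\text{if }i\text{ uses }c,\\ -\varphi(x_{ic})&\text{otherwise,}\end{cases} \tag{4}$$

whenever $Y_{ic}$ is finite. Moreover, $Y_{ic}\le g(e^{-s})$ after c has been unused for time s.

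**Lemma 1.** Place the greedy profile of step k on the interval $[t_k,t_{k+1})$, where $t_{k+1}=t_k-\ln(1-\gamma_k)$.

(a) If $q_k\to0$ almost surely, then almost surely these profiles form a δ(t)-path from x = 0 with δ(t) → 0.

(b) For every feasible x* and every δ > 0 there is a step $k_0$ such that, with positive probability, the profiles from step $k_0$ onwards form a δ-path from x*.

In both cases $\hat x(k)-x(t_k)\to0$ almost surely.

**Proof.** We use the standard averaging fact implied by (3). If $z_{k+1}=(1-\gamma_k)z_k+\gamma_k\zeta_k$, where the $\zeta_k$ are independent and uniformly bounded with means tending to m, then $z_k\to m$ almost surely.

Let $\xi_k$ indicate that some node explores at step k. Then $\|\hat x(k)-x(t_k)\|_\infty\le e_k$, where $e_k$ starts at the initial discrepancy and

$$e_{k+1}=(1-\gamma_k)e_k+\gamma_k\xi_k. \tag{5}$$

Hence $e_k\to0$ almost surely. The rewards (1) are n-Lipschitz in the maximum norm, so on $[t_k,t_{k+1})$ we may take

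$$\delta(t)=2q_k+2n(e_k+\gamma_k). \tag{6}$$

This proves (a).

For (b), put $\beta=\delta/(2+6n)$. Feed the belief and table updates with independent profiles drawn from a distribution of full support whose marginals are within β/2 of x*. Almost surely the beliefs converge to those marginals. The tables also converge to the true rewards, since the weights applied to each entry have infinite sum. Fix one sequence of profiles for which both limits hold.

For large $k_0$, its initial segment gives $q_{k_0}\le\beta$ and $\|\hat x(k_0)-x^*\|_\infty\le\beta$. Uniform exploration produces this segment with positive probability.

The solution of (5) started from zero at $k_0$ is independent of the earlier steps. It is bounded by the solution started from zero at the first step, which tends to zero. For large $k_0$, it therefore stays below β with probability at least 1/2, and also $\gamma_k\le\beta$ for $k\ge k_0$. On both events $e_k\le2\beta$ for all $k\ge k_0$, and (6) is at most δ. ∎

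## 3. Convergence analysis with one radio per channel

**Theorem 1.** Let K = C and 0 < ε < 1, and assume that $q_k\to0$ almost surely. On every conflict graph, $N(\hat x(k))\to0$ almost surely. Thus the beliefs converge to the set of Nash equilibria.

The assumption on $q_k$ is the conclusion of Lemma 4 in [1]. It holds trivially if the nodes evaluate (1) directly.

**Proof.** Take the path of Lemma 1(a). Since K = C, a node that omits a channel uses some idle action, and a node that uses a channel omits some idle action. We can therefore treat one channel at a time and drop its index. A node is on only if $\ell_i\le L+o(1)$, and off only if $\ell_i\ge L-o(1)$.

Choose s with $n\,g(e^{-s})<L/2$. Suppose that $Y_i>L+1$ throughout a sufficiently late interval of length s. All neighbours of i are off during it, so $\ell_i<L/2$ at its end. From then on, i stays on and its neighbours stay off. Call such a node *locked*. In the limit, it and its neighbours play best responses on this channel.

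Let R be the set of nodes that are neither locked nor adjacent to a locked node. Since $\dot Y_i\le1$, eventually $Y_i\le L+1+s$ for all $i\in R$. Also $\ell_i=\ell_i^R+o(1)$, where $\ell_i^R$ counts only neighbours in R. On the resulting compact box, define

$$\Phi=L\sum_{i\in R}Y_i-\sum_{\{i,j\}\subseteq R,\ i\sim j}Y_iY_j,\qquad 
\Gamma=\sum_{i\in R}\max\{L-\ell_i^R,\ (\ell_i^R-L)(e^{Y_i}-1)\}.$$

Then Γ ≥ 0, and (4) gives

$$\dot\Phi=\sum_{i\in R}(L-\ell_i^R)\dot Y_i\ge\Gamma-o(1). \tag{7}$$

We have Γ = 0 exactly when $\ell_i^R\ge L$ for all $i\in R$, with equality wherever $Y_i>0$. These are equilibrium conditions. At two zeros of Γ with the same support, the gradient of Φ vanishes on that support. As Φ is quadratic, it has the same value at both. So Φ takes finitely many values on the zeros of Γ.

Suppose that Φ does not converge along the path. Then it crosses downwards, infinitely often, a nontrivial closed interval containing none of those values. By compactness, Γ is bounded away from zero while Φ lies in that interval. This contradicts (7).

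Thus Φ converges, and (7) gives $\int_t^{t+1}\Gamma\to0$. Since Γ is Lipschitz along the path, Γ → 0. Every limit point is therefore an equilibrium on every channel. ∎

## 4. A network with vanishing throughput

### 4.1. The conflict graph

In this section C = 3 and K = 1. The graph $G_{32}$ has nodes (p,m), with $p\in\mathbb Z_8$ and $m\in\{1,2,3,4\}$. Node (p,m) is adjacent to

- (p ± 1, m′) for all four values of m′, and
- (p ± 3, m).

The graph is 10-regular, and the parity of p is a bipartition.

For an integer v, *class v* consists of the nodes with p ≡ v mod 8, and *channel v* means channel v mod 3. A path *follows a timetable* of width h if there are times $a_v$, with

$$0.9\le a_v-a_{v-1}\le1, \tag{8}$$

such that each node of class v uses

- channel v − 8 or channel v during the *window* $[a_v,a_v+h)$, and
- channel v during $[a_v+h,a_{v+8})$.

The idea is that a node leaves a channel shared with a long-established neighbour for one shared with a more recent arrival. By (4), the difference between the loads of these two neighbours remains constant. The move is delayed by four other neighbours that have just left the new channel. Their load decays, and its decay sets the time of the move.

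### 4.2. Analysis of the cycle

**Lemma 2.** There are h, δ > 0 and a feasible state x* such that, for 0 ≤ ε ≤ 10⁻⁵, every δ-path from x* follows a timetable of width h. At all times, every node collides and has at least two channels of load greater than 1. The Nash gap is bounded below by a positive constant.

**Proof.** Take h sufficiently small; all constants in O(h) are absolute. Put μ = h/20 and choose $\delta<e^{-11.1}(1-e^{-\mu})$. Note that $L>11.5$. A node that has a channel of load at most 11.1 is then never idle, and it never uses a channel whose load exceeds that one by μ or more.

Let x* be the state at time −1 + h of the timetable with $a_v=v$ for all v ≤ −1 and switches exactly at $a_v$. We start the path at that time and regard this timetable as its past.

We proceed by induction over the windows. Relabel classes and channels so that the last completed window has index −1. Put

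$$r=t-a_{-1}\in[h,1+h],\qquad A_j=t-a_{-j}\in[r+0.9(j-1),\ r+j-1].$$

Let $x_j$ be the belief that a node of class −j uses channel −j, and let $B_j=g(x_j)$. These indices are taken modulo 24. The load of that node on that channel is

$$\Lambda_j=B_{j-3}+B_{j+3}+4B_{j-9}+4B_{j+9}. \tag{9}$$

Here a term with factor 4 stands for the sum over the four nodes of a class. A single term refers to the node with the same m. For 1 ≤ j ≤ 8, class −j currently has load $\Lambda_j$, and its alternatives have loads $\Lambda_{j+8}$ and $\Lambda_{j+16}$.

The induction hypothesis is that the timetable has been followed up to r = h, and that

$$\Lambda_9-\Lambda_1\ge\mu\quad\text{at }r=h,\text{ for every }m. \tag{10}$$

Initially this difference is at least $2-4g(e^{-1})-0.01-O(h)>0.1$, so (10) holds.

We derive bounds under the following supposition: all classes keep their channels, except that class 0 may use channel −8 or channel 0 during a final stretch of length at most h. We then show that the bounds force this behaviour. Hence there can be no first violation.

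*Step 1: bounds on the loads.* A class returns to a channel after an absence of at least 14.4 − h, so its value of Y on return is below 10⁻⁶. It then stays for at least 7.2 − h, so its belief at the start of the departure window exceeds 0.999. Consequently,

$$\begin{aligned}
A_j-O(h)&\le B_j\le A_j+10^{-6}&&(1\le j\le8),\\
0.999\,e^{-A_{j-8}}&\le x_j\le e^{h-A_{j-8}}&&(9\le j\le23).
\end{aligned} \tag{11}$$

For j = 8 we have used that $B_8<9$, so a stretch of length h changes it by O(h). In addition, $B_9\le8+10^{-6}+h$ and $x_{24}\le10^{-5}+h$.

In particular, $B_{10},\dots,B_{15}$ are at most 0.522, 0.181, 0.070, 0.028, 0.012 and 0.005, respectively. The remaining $B_j$ with j ≥ 16 are at most 0.002. Substitution in (9) gives Table 1.

**Table 1.** Bounds on the three loads of each class, up to O(h).

| j | Λ_j at most | Λ_{j+8} at least | Λ_{j+16} at least |
|---|---|---|---|
| 1 | r + 5.1 | r + 4.5 | 4r + 25.2 |
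| 2 | r + 4.8 | 5r + 5.4 | 4r + 7.2 |
| 3 | r + 5.3 | 5r + 9.9 | 4r + 10.8 |
| 4 | 2r + 6.2 | 4r + 7.2 | 4r + 14.4 |
| 5 | 2r + 8.1 | 4r + 10.8 | 4r + 18 |
| 6 | r + 10.05 | 4r + 14.4 | 4r + 21.6 |
| 7 | r + 3.6 | 4r + 18 | 4r + 25.2 |
| 8 | r + 4.2 | 4r + 21.6 | r + 1.8 |

Every current load is below 11.1. The table excludes every alternative except index 24 for j = 8 and index 9 for j = 1.

*Step 2: monotonicity of the two remaining comparisons.* For node m of class 0, put

$$D_m=\Lambda_8-\Lambda_{24}=(B_5-B_3)+B_{11}+4B_{17}+4B_{23}-4B_9-4B_{15}-B_{21}. \tag{12}$$

This does not depend on the actions of class 0. By (4), $B_5-B_3$ is constant.

Put $z=0.999e^{-r}$. By (11), $x_9\ge z$ and $x_{11}+4x_{17}+4x_{23}\le0.17z$. Since φ is convex and φ(0) = 0,

$$\dot D_m\ge(4-0.17)\varphi(z)>2.2. \tag{13}$$

The difference $\Lambda_9-\Lambda_1$ is (12) with all indices increased by one. The same calculation, with $z=0.999e^{-A_2}$ and an error O(h), shows that it is increasing. Any use of channel 0 by class 0 contributes positively to its derivative. By (10), class −1 therefore keeps its channel.

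*Step 3: the start of the next window.* Up to $10^{-6}+O(h)$, we have $B_5-B_3=a_{-3}-a_{-5}\in[1.8,2]$.

At r = 0.9, (11) gives $B_{11}\le0.070$, $4B_{17}+4B_{23}\le0.002$ and $4B_9\ge2.084$. Thus $D_m<-0.01$.

At r = 1, it gives $B_{11}\ge0.051$, $4B_{15}+B_{21}\le0.007$ and $4B_9\le1.835$. Thus $D_m>0.008$.

Define $a_0$ as the time at which $\max_mD_m=-\mu$, with the other classes held on their channels. By (13) this time is unique, and it satisfies (8). Before $a_0$, every node of class 0 keeps its channel.

*Step 4: the end of the window.* The terms of (12) with factor 4 are common to all m. Only $B_3,B_5,B_{11},B_{21}$ can differ.

Two nodes of one class differ in their use of a channel only during windows that begin at least 7.2 apart. If the latest such window began time A ago, their beliefs differ by at most $1.001he^{-A}$.

For j = 3, 5, we have $1-x_j\ge e^{-A-10^{-6}}$, so the values of $B_j$ differ by at most 1.002h. At time $a_0$, index 11 has A ≥ 2.7 and $1-x_{11}\ge0.93$, which gives at most 0.073h. Index 21 gives at most 0.001h.

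The four values $D_m(a_0)$ therefore lie within 2.1h of one another. By (13),

$$D_m(a_0+h)\ge-\mu-2.1h+2.2h=\mu .$$

This is (10) for the next window, and the induction is complete.

*Step 5: consequences.* A node with j ≤ 3 shares its channel with its neighbour of index j + 3. A node with j ≥ 4 shares it with its neighbour of index j − 3. A node of class 0 that has moved during the window shares its new channel with its neighbour of index 3. So every node always collides.

The claim about loads follows from Table 1. Finally, a node with j = 3 has $x_{11}>0.04$, so $N(x)\ge0.04(e^{-6.4}-e^{-9.8})$. ∎

**Theorem 2.** Run MCLA on $G_{32}$ with three channels, one radio per node and 0 ≤ ε ≤ 10⁻⁵. For all parameters satisfying (3) and all initial beliefs and tables, the following hold together with positive probability.

1. From some step onwards, all 32 nodes transmit and collide whenever no node explores.
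2. The average number of successful transmissions per step tends to zero.
3. $\liminf_kN(\hat x(k))>0$.

**Proof.** Lemmas 1(b) and 2 give the first and third claims. Since $\lambda_k\to0$, the fraction of steps with exploration tends to zero almost surely. This gives the second. ∎

The idle action is never chosen greedily in this cycle, so the example also applies to the network colouring game. Exploration is needed only to reach the cycle. By (5) and (6), ordinary fictitious play follows it from every sufficiently heavily weighted prior close to x*.

## 5. Non-convergence with fewer radios than channels

### 5.1. Adding channels and radios

A *list network* has one radio per node, and node i may use only the channels in a set $S_i$. A family of *spare sets* assigns K − 1 channels $F_i$ to each node with $|S_i|\ge2$, and $F_i=\emptyset$ to the other nodes. We require $F_i$ to be disjoint from $S_i$, and from $S_j\cup F_j$ for every neighbour j.

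**Lemma 3.** Let 0 < ε < 1 and δ < min(ε, 1 − ε). Suppose that a list network has spare sets among C channels. Suppose also that, along its δ-paths from x*, no node ever has two listed channels with expected reward above 1/2.

Then C nodes can be added so that, when all nodes have C channels and K radios, the following holds for a suitable initial state. Every δ-path restricts to a δ-path of the list network from x*, and its Nash gap is at least that of the restriction.

**Proof.** Add a clique $\pi_1,\dots,\pi_C$. Join $\pi_c$ to every original node i with $c\notin S_i\cup F_i$, and call c *forbidden* for all neighbours of $\pi_c$. Extend x* by the value 1 for $\pi_c$ on channel c, the value 1 on spare channels, and the value 0 on forbidden channels.

While these values persist, forbidden channels earn 0. Spare channels earn 1, as does channel c for $\pi_c$. A node choosing a forbidden channel would omit an idle action, which is impossible because δ < ε. Each $\pi_c$ chooses c, because δ < 1 − ε.

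A node omitting a spare channel would have to choose two listed channels with reward at least 1 − δ > 1/2. This is excluded by hypothesis. So the assigned values persist, and each original node chooses a δ-best option among its listed channels and idling.

The listed channels have the same rewards as in the list network. Its deviations therefore remain available with the same gains. ∎

### 5.2. A list network with two channels

Applying Lemma 3 to $G_{32}$ requires C ≥ 2K + 1. To reach C = K + 1, we construct a network in which the nodes with two listed channels are pairwise non-adjacent.

Put M = 6000. A class V of 2M² nodes has list {1,2}. For each c ∈ {1,2}, there are five classes with list {c}:

$$|H|=2M,\qquad |P|=1000,\qquad |W|=M^2,\qquad |Z|=200M,\qquad |E|=100M.$$

Fix a subset R ⊂ H of size M/4. For each channel, join the pairs (V,P), (R,P) and (W,H) completely. Join the pairs in Table 2 by biregular bipartite graphs. Such graphs exist because the two edge counts agree and no degree exceeds the size of the opposite class. There are no other edges, and there are fewer than 1.5·10⁸ nodes.

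**Table 2.** Degrees in the biregular connections.

| Pair (X,X′) | (V,H) | (V,E) | (V,W) | (E,Z) | (Z,W) | (W,E) |
|---|---|---|---|---|---|---|
| Degree in X | 1 | 5 | 1000 | M/2 | M | 2M |
| Degree in X′ | M | M/10 | M/3 | M/4 | M/30 | 120M |

Put T = L/M. Measure time in units of T, put y = Y/T, and divide all loads by L. Then y grows at rate 1 while a channel is used, and idling has load 1.

Write ⟨X⟩ for the average of y over a node's neighbours in class X, on the channel in question. The loads are

$$\begin{aligned}
\ell_H&=\langle V\rangle+6000\langle W\rangle+\tfrac16\mathbf 1_R\langle P\rangle, &
\ell_P&=\tfrac14\langle R\rangle+12000\langle V\rangle,\\
\ell_W&=\tfrac13\langle V\rangle+\tfrac1{30}\langle Z\rangle+2\langle H\rangle+2\langle E\rangle, &
\ell_Z&=\langle W\rangle+\tfrac14\langle E\rangle,\\
\ell_E&=\tfrac12\langle Z\rangle+\tfrac1{10}\langle V\rangle+120\langle W\rangle, &
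M\ell_V&=\langle H\rangle+5\langle E\rangle+1000\langle W\rangle+1000\langle P\rangle.
\end{aligned} \tag{14}$$

The term marked $\mathbf 1_R$ is present only for nodes of R.

Class V will alternate between the two channels. After it leaves one, P blocks its return until R has transmitted for about four time units. Class E supplies the collision that makes V leave, and W and Z reset E for the next round.

### 5.3. Analysis of the cycle

**Lemma 4.** Let $0<\varepsilon\le\exp(-1.2\cdot10^8)$. There are δ > 0 and a state x* of this list network such that every δ-path from x* contains a collision at all times and has Nash gap bounded below by a positive constant. No node ever has two listed channels with reward above 1/2.

**Proof.** Put σ = 10⁻³ and ρ = 10⁻¹¹, and call a value of y *cold* if it is at most ρ. Since T ≥ 2·10⁴, a value is cold after its channel has been unused for time σ.

An error of ρ at every neighbour changes a load by less than 10⁻⁶. We omit such errors from upper bounds. Choose $\delta<\varepsilon(1-\varepsilon^{10^{-5}})$. An option of load at most 1 then excludes every option whose load is greater by at least 10⁻⁵. All comparisons below have a margin of at least 10⁻⁴.

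Let c and c′ be the two channels, and mark the classes of c′ with primes. Call a state *c-ready* if:

- y ∈ [3.9, 4.1] on H, and the average of y over R is at least 4 − σ;
- y ≤ 4.1 on P, and also for V on c′;
- y ∈ [4.9, 5.1] on Z;
- y ∈ [0.99, 1.01] on Z′ and E′;
- all other values are cold.

Feasible states of this kind exist: take all cold values to be zero. Let x* be one of them.

Start at time 0 in a c-ready state, and let t* be the first time at which the average of y over R′ reaches 4 − σ. We claim that Table 3 is followed until t*, and that the state at t* is c′-ready.

**Table 3.** Behaviour until t*. Nothing is prescribed at the times omitted.

| Class | On | Off |
|---|---|---|
| V | on c, from 3σ | on c′, from 3σ |
| P | | from 2σ |
| H | [0, 1−σ] | from 1+4σ |
| W | [1+5σ, 3−σ] | [0, 1−σ]; from 3+4σ |
| Z | [0, 2−2σ]; from 3+5σ | [2+6σ, 3−σ] |
| E | from 3+5σ | [0, 3−σ] |
| H′, P′ | from 4σ | |
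| W′ | | always |
| Z′ | always | |
| E′ | [0, 0.9] | from 1.1 |

Suppose that the table has been followed before time t ≤ t*. For V on c, and for H′, P′ and W, we then have

$$t-3\sigma\le y_V\le t,\qquad t-4\sigma\le y_{H'},y_{P'}\le t,\qquad y_W\le\max(0,t-1+\sigma).$$

Also $y_W\ge t-1-5\sigma$ for t ≤ 3 − σ. For t ≥ 3 − σ, the values on Z and E lie in $[t-3-5\sigma,\ t-3+\sigma]$. The bound on H′ implies t ≤ 4 + 3σ. We now check from (14) that each row is forced at time t.

- **P.** On [2σ, 1−σ], its load is at least 1 + σ/4. Afterwards ⟨V⟩ > 0.9 keeps it off.

- **V.** On [3σ, 0.9], the classes P, W and E are cold. Thus $M\ell_V$ is at most 4.1 + t on c and at least 4.95 + 5t on c′. For t ≥ 0.9, it is at most 14 + 1000(t − 0.9) < 3200 on c, and at least 1000(t − 4σ) on c′. So c beats both c′ and idling.

- **H.** Until 1 − σ, W is cold. The load is below 0.7 until 3σ, and at most t afterwards because P is cold. From 1 + 4σ, we have ⟨V⟩ ≥ 1 + σ.

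- **W.** Until 1 − σ, we have ⟨H⟩ ≥ 3.9. On [1+5σ, 3−σ], both H and E are cold. The load is at most t/3 + (5.1 + t)/30 < 0.91 until 2 + 7σ. After that Z is cold, and the load is at most 1 − σ/3. From 3 + 4σ, it is at least 1 + σ/3.

- **Z.** Until 2 − 2σ, its load is at most 1 − σ. On [2+6σ, 3−σ], we have ⟨W⟩ ≥ 1 + σ. From 3 + 5σ, W is cold and the load is below 0.3.

- **E.** Until 2 − 2σ, we have ⟨Z⟩ ≥ 4.9. From then until 3 − σ, we have ⟨W⟩ > 0.9. From 3 + 5σ, W is cold and the load is at most 1.01/2 + 4.01/10 < 0.91.

- **H′ and P′.** From 4σ, V is cold on c′, and so is W′. The load of H′ is below 0.7. The load of P′ is at most 1 − σ/4, because t ≤ t*.

- **W′.** Until 0.9, we have ⟨E′⟩ ≥ 0.99. Afterwards ⟨H′⟩ > 0.89. In both cases the load exceeds 1.7.

- **Z′.** Class W′ is cold and ⟨E′⟩ ≤ 2.11, so the load is below 0.53.

- **E′.** Its load is below 0.92 until 4σ, and at most 1.91/2 from then until 0.9. From 1.1, it is at least 2.09/2.

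There is thus no first violation of Table 3, and t* ∈ [4−2σ, 4+3σ].

At t*, the values on H′ and P′, and those of V on c, lie in [3.9, 4.1]. The values on Z′ lie in [4.9, 5.1], and those on Z and E lie in [1−7σ, 1+5σ]. All others are cold. The state is therefore c′-ready, and the argument repeats indefinitely.

The classes Z′ and E′ collide on [0, 0.9], and R′ and P′ collide from 4σ onwards. Each node of Z′ has load below 0.6 and y < 6, so

$$N(x)\ge e^{-6T}(\varepsilon^{0.6}-\varepsilon)>0.$$

Finally, the load of V on c′ is at least 4.9/M throughout, so its reward there is below 1/2. ∎

**Theorem 3.** For every 1 ≤ K < C, there are a conflict graph and a number ε₀ > 0 with the following property. Give every node all C channels and K radios, and let 0 < ε ≤ ε₀. For all parameters satisfying (3) and all initial beliefs and tables, with positive probability every sufficiently late greedy profile contains a collision and $\liminf_kN(\hat x(k))>0$.

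If C ≥ 2K + 1, one may take 32 + C nodes and ε₀ = 10⁻⁵.

**Proof.** In the network of Lemma 4, give every node of V the spare channels 3, …, K + 1. This is allowed because V is an independent set and K + 1 ≤ C. Decrease δ if necessary, and apply Lemmas 3 and 1(b).

If C ≥ 2K + 1, use $G_{32}$ and Lemma 2 instead. Give its two sides disjoint sets of K − 1 spare channels, outside the three listed ones. ∎

## 6. Discussion

The boundary at K = C has a simple cause. In the variables Y, each channel has its own quadratic potential, and a node that compares a channel only with idling increases it. With fewer radios than channels, a node may have to abandon a channel that is better than idling. By (4), its value of Y can then fall there much faster than it rises on the new channel, so the sum of the potentials can decrease.

Better reward estimates or a different vanishing exploration schedule do not remove the failure. Theorems 2 and 3 allow exact tables, every schedule satisfying (3), and every tie-breaking rule. They do not contradict Theorem 2 of [1], whose potential assumption fails here.

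The results have limits. The probability of failure is shown to be positive but is not estimated. The graphs are not obtained by placing nodes in the plane, as those in the experiments of [1] are. Nothing is claimed about the three other automaton models of [1].

The counterexamples also need a small idle reward. For K < C ≤ 2K, the graph is very large and ε₀ is extremely small. There is an obstacle to using the construction of Section 5 when ε > 1/2. If a neighbour is transmitting and the unscaled load satisfies ℓ ≤ L, then (4) gives $\dot\ell\ge1-(e^L-1)>0$. A falling load therefore cannot draw an idle radio onto an occupied channel. Whether a large idle reward restores convergence on all graphs remains open.

## 7. Conclusion

With accurately learned reward tables, MCLA approaches equilibrium almost surely on every conflict graph and for every idle reward in (0,1) if and only if each node has as many radios as channels. With three channels, one radio and an idle reward of at most 10⁻⁵, its long-run throughput can be zero on a 32-node network that two channels would serve completely. A convergence guarantee for K < C must therefore restrict the graph, restrict the idle reward, or change the learning rule.
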